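# Projection Pursuit by Peeling: The Sample Complexity of Every Direction among Heterogeneous Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of efficient projection pursuit usually hides one non-Gaussian direction in Gaussian noise. We let all $d$ directions carry independent sources with different laws, which may be imbalanced, sparse, symmetric or Gaussian, and may depend on $d$. Let $N_j(m)$ be the sample size at which the cumulants of source $j$ reveal it in an $m$-dimensional Gaussian background. We show that the cost of finding source $i$ among all the others is $\max_{J\ni i}\min_{j\in J}N_j(|J|)$, or $d$ if that is larger. A polynomial-time algorithm that does not know the laws attains this bound up to an arbitrarily small loss in the exponent. Under a smoothness condition, a low-degree lower bound matches it on each instance. In particular, imbalanced clusters make other directions easier to find, and a power law of cluster sizes can bring the cost of every direction down to nearly $d$.

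## 1 Introduction

Projection pursuit [13] searches a dataset for directions in which it looks non-Gaussian. The same search underlies clustering with an unknown covariance [6], independent component analysis (ICA) [16] and dictionary learning [25]. In these applications there are usually many interesting directions, and they differ greatly in how visible they are.

The sharpest theory concerns the planted vector setting, in which a single direction is non-Gaussian. A $p$-sparse direction costs about $d^2p^2$ samples [15, 20]. A fixed law whose first non-Gaussian moment has order $q$ costs about $d^{q/2}$ [11]. The lower bounds hold for low-degree polynomials and extend in part to sum-of-squares [10].

Eppert, Mukherjee and Ghoshdastidar [12] studied a direction carrying two clusters of weights $p$ and $1-p$. They proved that gradient ascent needs only $\widetilde O(d^2p^2)$ samples, and gave a low-degree lower bound of order $d^{3/2}p$. Their experiments go beyond this model. Their real datasets have many cluster directions, and their supplement replaces the Gaussian background by independent skewed or Rademacher coordinates. This raises the question answered here: *what does one direction cost when the others are structured too?*

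Known results for many sources treat all of them alike. Auddy and Yuan [2] show that about $d^2$ samples suffice when every excess kurtosis is bounded away from zero and infinity. They also prove a matching low-degree bound for the worst case in that class. Sparse sources are treated in [1, 25]. Vempala and Xiao [26] state a near-linear bound for a Fourier method under a kurtosis condition. That statement is in tension with the low-degree bounds of [2] and Section 3, which do not formally cover their estimator, and we do not use it. We know of no earlier result that gives the cost of an individual source in a given heterogeneous instance.

### 1.1 Our Contributions

Let $\kappa_{j,q}$ be the $q$-th cumulant of source $j$. We show that the sample threshold for source $i$ is

$$n^*(i)=d\ \vee\ \max_{J\ni i}\ \min_{j\in J}\ \min_{3\le q\le \lceil\log d\rceil}\ \frac{|J|^{q/2}}{\kappa_{j,q}^2}. \tag{1}$$

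A set $J$ obstructs recovery if none of its members could be found alone in dimension $|J|$. If no such set contains $i$, one can reach $i$ by repeatedly removing a visible source and continuing in lower dimension. The formula has the same form as the core number of a vertex in a graph [24]. Our lower bound shows that, for low-degree polynomials, sources can help each other in no other way.

The effect is polynomially large. A balanced pair of clusters costs $d^2$ samples in a Gaussian background. If $r$ balanced directions lie among imbalanced ones, they cost $\max\{d^{3/2}p,r^2\}$. If the $j$-th direction has imbalance of order $j^{-1/2}$, all directions are found from $d^{1+\varepsilon}$ samples.

Removing sources one after another is the classical idea of deflation [7]. The difficulty is to do it at the threshold, since a strong source that is removed imperfectly leaves a residue that can exceed the signal of the weak sources. We therefore never project out an estimated direction. We use random filters whose means are exactly diagonal in the unknown basis, so that their errors behave like sampling noise.

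We build on several known ideas:

- Cumulants are estimated by Good's formula [14].
- Contracting two copies of a tensor comes from [15]; see [21] for tensor networks in general.
- Isolating a component with Gaussian weights follows [19].
- The lower bound uses the cumulant method of Schramm and Wein [23], related to [18], together with the integration-by-parts identity for Haar measure [5].

### 1.2 Document Structure

Section 2 gives the model, the algorithm, the main theorem and its applications. Section 3 gives the lower bound. All proofs are in the appendices. There are no experiments.

## 2 Main Results

We write $\lesssim$ for an inequality up to a factor that depends only on the fixed parameters $K,Q,\varepsilon$. The symbols $\widetilde O$ and $\approx$ also hide powers of a logarithm. The norm $\|\cdot\|$ is Euclidean or Frobenius. Inequalities between arrays hold entrywise. Throughout, $d$ is sufficiently large.

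### 2.1 Setup

**Definition 1 (Independent Sources).** We observe independent copies of $x=Az$. The matrix $A$ is orthogonal and unknown, with columns $u_1,\dots,u_d$. The sources $z_1,\dots,z_d$ are independent, with mean $0$ and variance $1$. We write $h_j=\mathbb E z_j^4$.

The planted vector setting is the case where $z_2,\dots,z_d$ are Gaussian.

**Assumption 1 (Moments).** For all $j$ and all integers $k\ge2$, we have $h_j\le K\sqrt d$ and $\mathbb E|z_j|^k\le (Kk)^k h_j^{k/2-1}$.

This covers subexponential laws. It also covers imbalanced and sparse laws with $p\gtrsim d^{-1/2}$, the range studied in [12].

**Assumption 2 (Smoothness).** For all $j$ and every polynomial $\phi$ of degree $k\ge1$,
$$\mathbb E\,\phi'(z_j)^2\le (Kk)^K\operatorname{Var}\phi(z_j).$$

Only the lower bound uses Assumption 2. It holds for any source with an independent Gaussian component of constant variance, and for noiseless Bernoulli-Gaussian sources (Appendix C.2).

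**Definition 2 (Peeling Threshold).** With $1/0=\infty$, put
$$N_j^Q(m)=\min_{3\le q\le Q}\frac{m^{q/2}}{\kappa_{j,q}^2},\qquad n_Q^*(i)=d\vee\max_{J\ni i}\ \min_{j\in J}N^Q_j(|J|).$$
Thus $n^*(i)$ in (1) is $n^*_Q(i)$ for $Q=\lceil\log d\rceil$.

For Haar-distributed $A$, we measure the power of degree-$\Delta$ estimators by
$$\operatorname{Corr}_{\Delta,b}(i)=\sup_F\frac{\mathbb E\langle F(x_1,\dots,x_n),u_i^{\otimes b}\rangle}{\sqrt{\mathbb E\|F(x_1,\dots,x_n)\|^2}}.$$
The supremum is over polynomials of degree at most $\Delta$ with values in $(\mathbb R^d)^{\otimes b}$.

**Theorem 1.** Fix $K$ and $\varepsilon>0$. Suppose that Assumption 1 holds and that $|\kappa_{i,q}|\ge1/K$ for some $3\le q\le K$.

1. If $n\ge n^*(i)^{1+\varepsilon}$, a polynomial-time algorithm given $n$ samples returns, with probability $1-o(1)$, unit vectors within distance $o(1)$ of distinct columns of $A$, up to sign. One of these columns is $u_i$.
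2. Suppose also that Assumption 2 holds, that $A$ is Haar-distributed and that $d\le n\le n^*(i)^{1-\varepsilon}$. Then there is $c=c(K,\varepsilon)>0$ such that $\operatorname{Corr}_{\Delta,b}(i)\le d^{-cb}$ for all $1\le b\le\Delta\le d^c$.

Sources other than $i$ may be Gaussian or arbitrarily close to Gaussian.

### 2.2 Peeling Algorithm

Fix $Q\ge4$ and a size parameter $n\ge d$. Set
$$\eta=n^{-\varepsilon/3},\qquad L=4Q,\qquad R=\eta^{-1/(L(Q+2))},\qquad \ell=\lceil\log_2n\rceil .$$
The *critical dimension* of source $j$ is $D_j=\max_{3\le q\le Q}(n\kappa_{j,q}^2)^{2/q}$. Thus $N_j^Q(m)\le n$ exactly when $m\le D_j$. The algorithm does not know the $D_j$.

In the following definitions, *each occurrence of a random object is an independent copy computed from fresh samples*.

**Cumulant tensors.** With $N=\lceil n/\eta^2\rceil$ and samples $x_{s,k}$, let
$$T_q=\frac{\sqrt n}{qN}\sum_{s=1}^N\operatorname{Re}\big(y_s^{\otimes q}\big),\qquad y_s=\sum_{k=1}^q e^{2\pi \mathrm i k/q}x_{s,k}.$$

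**Diagonalizing operators.** Form $X$ by applying a copy of the filter $P_m$, defined next, to each of the $q$ modes of $T_q$. With a second copy $X'$, define for a matrix $G$
$$\mathcal L_{m,q}(G)_{ab}=m^{-q/2}\sum_{c,c'\in[d]}\ \sum_{\mathbf e\in[d]^{q-2}}X_{ac\mathbf e}\,G_{cc'}\,X'_{bc'\mathbf e}. \tag{2}$$
In expectation, this deletes the off-diagonal part of $G$ in the unknown basis and reweights its diagonal.

**Filters.** For $m\ge n^2$ let $P_m=I$. For $m<n^2$, put $f(t)=1/\max\{t,1\}$ and $\widetilde{\mathcal L}_q=R^{Lq/2}\mathcal L_{R^Lm,q}$. Let $\Theta_q$ be the symmetric part of $\widetilde{\mathcal L}_q(I)$, and let $f$ act on its eigenvalues. Define
$$\Pi_q=\widetilde{\mathcal L}_q(f(\Theta_q)),\qquad M=\prod_{q=3}^Q P_{Rm}(I-\Pi_q)P_{Rm},\qquad P_m=MM', \tag{3}$$
where $M'$ is a copy of $M$. The filter suppresses sources with $D_j\gg m$ and preserves those with $D_j\ll m$. Since $R$ is a fixed power of $n$, the recursion has bounded depth and uses boundedly many tensors.

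**Algorithm 1 (Peeling).** Take large constants $C_0$ and then $C_1$. Put $c_0=(16C_0)^{-Q/2}$ and $t=\lceil3/\varepsilon\rceil+2$. Start with an empty list $W$, and let $D$ be the smallest power of two above $C_0n$.

1. For each $3\le q\le Q$, do the following with $\mathcal L=\mathcal L_{C_0D,q}$.
   - *Propose.* Draw $n^{C_1}$ standard Gaussian vectors $g$. For each one, let $H$ be the result of applying $t$ copies of $\mathcal L$ successively to $gg^\top$. Average $\ell^4$ copies of $H$, multiply $\ell^2$ such averages, and take a top left singular vector as a candidate. Repeat this $\ell$ times. The same samples serve for all $g$.
   - *Test.* For each candidate $w$, estimate $\alpha=w^\top\mathbb E[\mathcal L(I)]w$ and $\beta=w^\top\mathbb E[\mathcal L(ww^\top)]w$. Use the median of $C_1^2\ell$ means of $C_1\ell^2$ copies, again shared by all candidates. Accept $w$ if $\hat\alpha\ge c_0/2$ and $\hat\alpha-\hat\beta\le3/\ell$.
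   - *Record.* Add an accepted $w$ to $W$ unless $|\langle w,w'\rangle|\ge1/2$ for some $w'\in W$.
2. If $D\ge2$ and $d-|W|\le D$, halve $D$ and return to step 1. Otherwise output $W$.

### 2.3 Sample Complexity Bounds

The next theorem needs no lower bound on any cumulant.

**Theorem 2.** Fix $K$, $Q\ge4$ and $\varepsilon>0$. Let $n\ge d$ and let Assumption 1 hold. Algorithm 1 uses at most $n^{1+\varepsilon}$ samples and runs in time polynomial in $n$. With probability $1-o(1)$, its output has the form $\{\hat u_j:j\in\hat J\}$, where
$$\langle\hat u_j,u_j\rangle^2\ge1-O(1/\log n)\qquad\text{and}\qquad \hat J\supseteq\{i:n_Q^*(i)\le n\}.$$

Appendix A proves Theorem 2.

### 2.4 Application of Theorem 1 to Imbalanced Clusters

Let $\mathcal B(p)$ be the standardized Bernoulli law with parameter $p$. In both corollaries below, $\frac14d^{-1/2}\le p\le\frac14$ and $0\le\tau\le\frac12$. A *fixed law* is a standardized subexponential law that does not depend on $d$.

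The stated values do not change if each $z_j$ is replaced by $\sqrt{1-\sigma^2}z_j+\sigma g_j$, with $g_j$ standard Gaussian and $\sigma\in(0,1)$ fixed. After this replacement, both parts of Theorem 1 apply.

**Corollary 1.**

1. If $z_1\sim\mathcal B(p)$ and the other sources share a fixed law, then $n^*(1)\approx d^{3/2}p$.
2. If $r<d$ sources have law $\mathcal B(1/2)$ and the rest have law $\mathcal B(p)$, then every balanced source has $n^*(i)\approx\max\{d^{3/2}p,\ r^2\}$.
3. If $z_j\sim\mathcal B(j^{-\tau}/4)$ for all $j$, then $n^*(i)\approx d^{3/2-\tau}$ for all $i$.

With a Gaussian background, part 1 meets the lower bound of [12] up to an arbitrarily small power of $d$.

### 2.5 Application of Theorem 1 to Bernoulli-Rademacher Sources

The law $\mathcal{BR}(p)$ puts mass $p/2$ on each of $\pm p^{-1/2}$ and the remaining mass on $0$.

**Corollary 2.**

1. Let $z_1\sim\mathcal{BR}(p)$. Let the other sources share a fixed law whose first nonzero cumulant beyond the variance has order $k\le\infty$. Then $n^*(1)\approx\min\{d^2p^2,\ d^{k/2}\}$.
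2. If $z_j\sim\mathcal{BR}(j^{-\tau}/4)$ for all $j$, then $n^*(i)\approx d^{2-2\tau}$ for all $i$.

In part 2, the first source would cost $d^2$ samples in a Gaussian background. At $\tau=1/2$ it costs $d^{1+\varepsilon}$.

## 3 Statistical Computational Lower Bounds

Lower bounds for a planted vector usually test the data against pure Gaussian noise. That does not work here, because many sources together can be detectable long before any one of them can be found. We therefore bound estimation directly.

**Theorem 3.** Let $A$ be Haar-distributed and let Assumption 2 hold. There is $C=C(K)$ with the following property. Suppose that $\Delta\ge2$ and that $J\subseteq[d]$ satisfies
$$n\kappa_{j,q}^2\le\big(|J|/\Delta^{C}\big)^{q/2}\qquad\text{for all }j\in J\text{ and }3\le q\le\Delta .$$
Then, for all $i\in J$ and $1\le b\le\Delta$,
$$\operatorname{Corr}_{\Delta,b}(i)\le\big(\Delta^C/|J|\big)^{b/4}.$$
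This remains true if the coefficients of $F$ may depend on all $u_j$ with $j\notin J$.

Appendix B proves Theorem 3.

**Remark 1.** The bound does not come from an ambiguity in the labels of the sources. Let $\hat u$ have degree at most $\Delta/8$ and satisfy $\mathbb E\|\hat u\|^{16}\le1$. Taking $F=\hat u^{\otimes8}$ and summing over $J$ gives
$$\mathbb E\max_{i\in J}\langle\hat u,u_i\rangle^8\le\Delta^{2C}/|J|.$$
So when $|J|\gg\Delta^{2C}$, no member of $J$ is found.

**Remark 2.** Assumption 2 cannot simply be dropped. Let $z_1\sim\mathcal B(p)$ and let the other sources be exactly Rademacher, as in one experiment of [12]. Then $\|x\|^2-d=z_1^2-1$. The average of $(\|x_s\|^2-d)x_s$ over $n$ samples has mean $\kappa_{1,3}u_1$ and total variance $O(\kappa_{1,3}^2d/n)$. Hence $O(d)$ samples suffice. By Corollary 1, any fixed amount of Gaussian smoothing restores the threshold $d^{3/2}p$.

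## 4 Conclusion

Formula (1) reduces projection pursuit among independent sources to the planted vector thresholds of the individual sources. The dimension that matters for a source is the number of sources that cannot be removed before it.

The result has limits. It assumes whitened data, loses a factor $n^\varepsilon$, and says nothing about $n<d$. The running time is a polynomial of large degree. The lower bound concerns low-degree polynomials, which are evidence about general algorithms but have known exceptions [9, 17, 27].

## Appendix A. Proofs in Section 2.3

Every step of the algorithm commutes with orthogonal maps, so we take $A=I$. The moment-cumulant formula [22] and Hölder's inequality give
$$|\kappa_{j,q}|\le q^q\,\mathbb E|z_j|^q\le (Kq^2)^q h_j^{q/2-1}. \tag{4}$$
Since $h_j\le K\sqrt n$ and $h_j\le3+D_j/\sqrt n$, it follows that
$$D_j\lesssim n,\qquad h_j^2\lesssim D_j\vee1. \tag{5}$$

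### A.1 Regular tensors

**Definition 3.** A random tensor $X$ of order at least two is *regular*, with *diagonal* $\xi$ and *profile* $V$, if there is a $\sigma$-field $\mathcal F$ such that
$$\mathbb E[X\mid\mathcal F]=\operatorname{diag}(\xi),\qquad \operatorname{Var}(\langle X,Y\rangle\mid\mathcal F)\le\sum_\alpha\widetilde V_\alpha Y_\alpha^2\quad\text{for all }Y.$$
Here $\widetilde V\ge0$ is $\mathcal F$-measurable and $\mathbb E\widetilde V\le V$. We write $S_X=\operatorname{diag}(\mathbb E\xi_j^2)+V$ and call the two summands *signal* and *noise*. Independence of regular tensors includes their $\sigma$-fields.

**Lemma 1.** Let $X,X'$ be regular, let $G$ be a random matrix, and let all three be independent. Form $Z$ in one of two ways:

- apply the matrix $X'$ to one mode of $X$; or
- for $X,X'$ of order $q\ge3$, take the sum in (2).

Then $Z$ is regular, with diagonal $\xi_j\xi_j'$ or $\xi_j\xi'_jG_{jj}$ respectively. A profile is obtained by applying the same operation to $S_X$, $S_{X'}$ and $(\mathbb EG_{cc'}^2)$, and omitting the signal-signal term.

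**Proof.** Condition on $\mathcal F$, $\mathcal F'$ and $G$. Write $X=\bar X+E$ and $X'=\bar X'+E'$, where the bars denote conditional means. We have
$$\langle Z,Y\rangle=\sum_{\alpha,\alpha'}C_{\alpha\alpha'}X_\alpha X'_{\alpha'}.$$
Each nonzero $C_{\alpha\alpha'}$ is a single entry of $Y$, times a single entry of $G$ in the second case. The term $\bar X\bar X'$ gives the stated diagonal. The other three terms are centered and uncorrelated.

For each $\alpha'$, at most one diagonal index $\alpha$ has $C_{\alpha\alpha'}\ne0$. So the term $\bar XE'$ has variance at most $\sum C_{\alpha\alpha'}^2\bar X_\alpha^2\widetilde V'_{\alpha'}$. The term $E\bar X'$ is symmetric. Applying Definition 3 first to $E'$ and then to $E$ bounds the variance of the term $EE'$ by $\sum C_{\alpha\alpha'}^2\widetilde V_\alpha\widetilde V'_{\alpha'}$. Taking expectations finishes the proof. ∎

**Lemma 2.** The tensor $T_q$ is regular. Its diagonal satisfies
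$$\mathbb E\xi_j=\sqrt n\kappa_{j,q},\qquad \operatorname{Var}\xi_j\lesssim\eta^2(D_j\vee1)^{q/2}.$$
Its profile vanishes on the diagonal. At any other entry $\alpha$, whose distinct indices $j$ have multiplicities $\mu_j$,
$$V_\alpha\lesssim\eta^2\prod_j(D_j\vee1)^{(\mu_j-1)/2}.$$

**Proof.** The coordinates $y_{s,j}$ are independent. Their cumulants of order below $q$ vanish, because $\sum_ke^{2\pi\mathrm ik\mu/q}=0$ for $0<\mu<q$. Hence $\mathbb Ey_{s,j}^q=q\kappa_{j,q}$. Also $\mathbb E|y_{s,j}|^{2\mu}\lesssim h_j^{\mu-1}$ for $1\le\mu\le q$.

Let $\mathcal F$ be generated by all $y_{s,j}^q$. It determines the diagonal of $T_q$, and (5) gives the claims about $\xi$.

A cyclic shift of the $q$ summands shows that the law of $y_{s,j}$ is invariant under multiplication by $q$-th roots of unity. Given $\mathcal F$, the $y_{s,j}$ are therefore independent and uniform on their $q$ possible values. Off the diagonal, all exponents $\mu_j$ are below $q$. The monomials $\prod_jy_{s,j}^{\mu_j}$ are thus conditionally centered, and they are orthogonal for distinct pairs $(s,\mu)$.

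Each monomial occurs in at most $q!$ entries. We may therefore take
$$\widetilde V_\alpha=q!\,nN^{-2}\sum_s\prod_j|y_{s,j}|^{2\mu_j}.$$
Taking expectations and using (5) proves the claim. ∎

### A.2 Filters and diagonalizing operators

Call $m\ge1$ *admissible* if $\#\{j:D_j\le m'\}\le2m'$ for all $m'\ge m$. At scale $m$, define
$$r_j=(D_j\vee1)/m,\qquad\omega_j=\min\{1,1/r_j\},\qquad\gamma_j=\min\{1,r_j\}.$$
Thus $D_j\vee1=m\gamma_j/\omega_j$. For admissible $m$, summing over dyadic ranges of $D_j$ gives
$$\sum_j\omega_j\lesssim m\ell,\qquad\sum_j\omega_j^2\lesssim m. \tag{6}$$
We say that $P_m$ is *good* if it is regular, with diagonal $\pi$ and profile $V$ satisfying
$$\mathbb E\pi_j^2\lesssim\omega_j^{2Q},\qquad\mathbb E(\pi_j-1)^2\lesssim\gamma_j^3,\qquad V\lesssim\frac\eta m\,\omega\omega^\top. \tag{7}$$

**Lemma 3.** Let $m$ be admissible and let $P_m$ be good. Let $G$ be independent of $\mathcal L_{m,q}$, and put
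$$\rho(G)=\max_a\sum_c\omega_c\,\mathbb E(G_{ac}^2+G_{ca}^2).$$
Then $\mathcal L_{m,q}(G)$ is regular with diagonal $\vartheta_jG_{jj}$, where
$$\vartheta_j=m^{-q/2}\xi_j\xi'_j\prod_{s=1}^{2q}\pi_{s,j},\qquad\mathbb E\vartheta_j^2\lesssim\gamma_j^q .$$
The factors are the diagonals of the independent tensors and filters used in (2). The profile satisfies
$$V_{ab}\lesssim\rho(G)\,\big(\eta\gamma_a^q+\eta\gamma_b^q+\eta^2\ell\big)\frac{\omega_a\omega_b}{m}. \tag{8}$$

**Proof.** Lemmas 1 and 2 and (7) give everything except (8).

*Step 1: the profile of $X$.* Let $\#\alpha$ be the number of distinct indices in $\alpha$. Put $\gamma_\alpha=\gamma_j$ if one index $j$ fills at least $q-1$ positions of $\alpha$, and $\gamma_\alpha=0$ otherwise. We claim that
$$V^X_\alpha\lesssim(\eta^2+\eta\gamma_\alpha^{q/2})\,\Omega_\alpha,\qquad\Omega_\alpha=m^{(q-\max\{\#\alpha,2\})/2}\prod_{s=1}^q\omega_{\alpha_s}. \tag{9}$$

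Write $E_\mu[\lambda]$ for the diagonal array of order $\mu$ with entries $\lambda_j$. By Lemma 2, the signal of $T_q$ is $\lesssim E_q[(m\gamma/\omega)^{q/2}]$. Its noise is $\lesssim\eta^2$ times a sum over partitions of the modes into at least two blocks. Each summand is a tensor product in which a block of size $\mu$ carries $E_\mu[(m/\omega)^{(\mu-1)/2}]$.

By Lemma 1, we must apply $\operatorname{diag}(\omega^{2Q})+\frac\eta m\omega\omega^\top$ to every mode. If exactly $k\ge1$ modes of $E_\mu[\lambda]$ take the first summand, the result is
$$E_k\big[\lambda\,\omega^{2Qk}(\eta\omega/m)^{\mu-k}\big]\otimes\omega^{\otimes(\mu-k)}.$$
If no mode does, the result is $\omega^{\otimes\mu}$ times the scalar $\sum_j\lambda_j(\eta\omega_j/m)^\mu$. We bound the two kinds of block.

- For a noise block, the bracket is at most $m^{(k-1)/2}\omega^k$. By (6), the scalar is $\lesssim\eta\ell\le1$.
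- For the signal, the case $k=q$ is omitted from the profile. For $1\le k<q$, the bracket is at most
$$\gamma^{q/2}\eta^{q-k}m^{k-q/2}\omega^k\le\gamma^{q/2}\eta^{q-k}m^{(k-1)/2}\omega^k.$$
The scalar is $\lesssim\eta^q\ell\le\eta^2$.

So every term is supported on tuples that are constant on the blocks of a partition with $B\ge2$ blocks. There it is $\lesssim m^{(q-B)/2}\prod_s\omega_{\alpha_s}$ times $\eta^2$. The only exception is the signal term with $k=q-1$, where $\eta\gamma_\alpha^{q/2}$ replaces $\eta^2$. Since $B\ge\#\alpha$ on the support, (9) follows.

*Step 2: one signal factor.* The signal of $X$ at $(a,\dots,a)$ is $\lesssim(m\gamma_a)^{q/2}\omega_a$. In (2) it meets the noise of $X'$ at $\alpha=(b,c,a,\dots,a)$. There we have $\Omega_\alpha\le m^{(q-2)/2}\omega_b\omega_c$ and $\gamma_\alpha\le\gamma_a\vee\gamma_b$. Summing over $c$ and multiplying by $m^{-q}$ gives a contribution
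$$\lesssim\rho(G)\big(\eta^2+\eta(\gamma_a\vee\gamma_b)^q\big)\omega_a\omega_b/m.$$
The other mixed term is symmetric.

*Step 3: two noise factors.* We use $V^X_\alpha\lesssim\eta\, m^{(q-\#\alpha)/2}\prod_s\omega_{\alpha_s}$ and sum over the indices of $\mathbf e$ one at a time. An index that is new to both tuples contributes $\sum_e\omega_e^2\lesssim m$. Otherwise it has $O(1)$ possible values, each contributing at most $m$. The total is therefore
$$\lesssim\frac{\eta^2\omega_a\omega_b}{m^2}\sum_{c,c'}\omega_c\omega_{c'}\,\mathbb EG_{cc'}^2\,(1+\sqrt m\,1_{c=a})(1+\sqrt m\,1_{c'=b}).$$
By (6), the last sum is $\lesssim\rho(G)m\ell$. This proves (8). ∎

**Lemma 4.** For every admissible $m$, the filter $P_m$ is good.

**Proof.** For $m\ge n^2$, all $\omega_j$ equal $1$ by (5), so $I$ is good. We use induction along the recursion (3). Its depth is bounded, so the constants stay bounded.

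The scales $m'=Rm$ and $m''=R^Lm$ are admissible. Let $\omega'$ and $\omega''$ be their weights. The symbols $r_j,\omega_j,\gamma_j$ refer to scale $m$.

*Step 1: the matrices $\Pi_q$.* Let $\hat r_j$ be $r_j$ clipped to $[1,R^L]$. Apply Lemma 3 at scale $m''$ to a matrix $G$ of operator norm at most one, for which $\rho(G)\le2$. We find that $\widetilde{\mathcal L}_q(G)$ has diagonal $\tilde\vartheta_jG_{jj}$. Since $\eta\ell R^{LQ}\le R^{-L}$,
$$\mathbb E\tilde\vartheta_j^2\lesssim\min\{r_j,R^L\}^q,\qquad V_{ab}\lesssim\eta(\hat r_a^Q+\hat r_b^Q)\frac{\omega''_a\omega''_b}{m''}. \tag{10}$$

Put $\theta_j=n\kappa_{j,q}^2/m^{q/2}\le r_j^{q/2}$, and suppose that $r_j\le R^2$. The variable $\tilde\vartheta_j$ is a product of boundedly many independent factors. Lemma 2 and the middle bound of (7) at scale $m''$ give
$$\mathbb E(\tilde\vartheta_j-\theta_j)^2\lesssim r_j^q\big(\eta^2+(r_j/R^L)^3\big)\lesssim R^{-L}.$$
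By (6), every row and column of the profile in (10) has sum $\lesssim\eta\ell R^{LQ}\le R^{-L}$. Hence $\mathbb E\|(\Theta_q-\theta_j)e_j\|^2\lesssim R^{-L}$.

The function $f$ is $1$-Lipschitz. Expanding $e_j$ in eigenvectors of $\Theta_q$ therefore gives
$$\|(f(\Theta_q)-f(\theta_j))e_j\|\le\|(\Theta_q-\theta_j)e_j\|.$$
The diagonal of $\Pi_q$ is $p_j=\tilde\vartheta_jf(\Theta_q)_{jj}$, with a fresh copy of $\tilde\vartheta_j$. Since $0<f\le1$ and $\theta_j\le R^Q$,
$$\mathbb E\big(p_j-\min\{\theta_j,1\}\big)^2\lesssim R^{2Q-L}=R^{-2Q}\qquad\text{if }r_j\le R^2. \tag{11}$$
For every $j$ we also have $\mathbb Ep_j^2\lesssim\min\{r_j,R^L\}^q$.

*Step 2: the diagonal of $P_m$.* Let $M_q=P_{m'}(I-\Pi_q)P_{m'}$. Its signal at $j$ is $\lesssim(\omega_j')^{4Q}\,\mathbb E(1-p_j)^2$.

- If $r_j>R^2$, then $\omega_j'=R/r_j\le r_j^{-1/2}$. So the signal is $\lesssim r_j^{-Q}$.
- If $r_j\le R^2$, the signal is $\lesssim1$ by (11).
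- If $1<r_j\le R^2$, then $\theta_j\ge1$ for at least one $q$. For that $q$, (11) makes the signal $\lesssim R^{-2Q}\le r_j^{-Q}$.

Thus $M$ has signal $\lesssim\omega_j^Q$, and $P_m=MM'$ satisfies the first bound of (7).

The second bound follows from the first when $r_j\ge1$. When $r_j<1$, the variable $\pi_j$ is a product of boundedly many independent factors. Each is at squared $L^2$ distance $\lesssim r_j^3$ from $1$, so the same holds for $\pi_j$.

*Step 3: the profile of $P_m$.* We first show that $M_q$ has profile $\lesssim U:=\frac\eta{m'}\omega'\omega'^\top$. Expand it by Lemma 1.

- *Only the middle factor is noise.* We have $\omega'_j\hat r_j\le R$. By (10), the entry $(a,b)$ is $\lesssim\eta R^Q\omega'_a\omega'_b/m''\le U_{ab}$.
- *Only one outer factor is noise.* The term is $\lesssim U$, because $(\omega_j')^{2Q}\,\mathbb E(1-p_j)^2\lesssim1$. This follows from (11) when $r_j\le R^2$, and from $\omega'_j\le r_j^{-1/2}$ otherwise.
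- *At least two factors are noise.* The middle signal is $\lesssim R^{LQ}$. The middle noise is $\lesssim R^{L(Q+1)}U$, since $\omega''\le R^{L-1}\omega'$. By (6), $U^2\lesssim\eta U$. These terms are therefore $\lesssim\eta R^{L(Q+1)}U\le U$.

The matrices $M_q$ have bounded signal, so $M$ also has profile $\lesssim U$. The profile of $MM'$ at $(a,b)$ is then
$$\lesssim(\omega_a^Q+\omega_b^Q+\eta)\,U_{ab}.$$
Since $\omega'\le\min\{1,R\omega\}$ and $\eta R\le1$, this is $\lesssim\eta\omega_a\omega_b/m$. ∎

### A.3 Proof of Theorem 2

**Lemma 5.** Let $1\le D\lesssim n$, and suppose that $m=C_0D$ is admissible. With probability $1-O(1/n)$, step 1 of Algorithm 1 has both of the following properties.

- Every accepted $w$ satisfies $\max_jw_j^2\ge1-O(1/\ell)$.
- For every $i$ with $D_i\in[D,2D]$, some accepted $w$ satisfies $w_i^2\ge1-O(1/\ell)$.

**Proof.** For a given $q$, let
$$\lambda_j=\mathbb E\vartheta_j=m^{-q/2}n\kappa_{j,q}^2(\mathbb E\pi_j)^{2q}.$$
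By Lemmas 3 and 4, we have $\lambda_j\ge0$ and $\mathbb E\vartheta_j^2\lesssim1$. Moreover, $\mathcal L(G)$ has profile $\lesssim\eta\rho(G)\omega\omega^\top/m$.

Fix $i$ with $D_i\in[D,2D]$, and take the order $q$ that attains $D_i$. Then $\gamma_i\le2/C_0$. The constants in (7) do not depend on $C_0$, so $\mathbb E\pi_i\ge1/2$ when $C_0$ is large. Hence $\lambda_i\ge c_0$.

*A favorable $g$.* Call $g$ favorable if $g_i^2\in[C_2\ell,2C_2\ell]$ and $g_j^2\le4\ell$ for all $j\ne i$. For a large constant $C_2$, this implies
$$\lambda_j^tg_j^2\le\tfrac14\lambda_i^tg_i^2\qquad\text{for all } j\ne i.$$
By standard Gaussian tail bounds [3], a vector is favorable with probability $n^{-O(1)}$. For large $C_1$, one of the drawn vectors is therefore favorable with probability at least $1-e^{-n}$. We fix it.

*The matrix $H$.* Let $H_0=gg^\top$ and $H_s=\mathcal L(H_{s-1})$. Put $\rho_s=\rho(H_s)$ and $\nu_s=\max_j\mathbb E(H_s)_{jj}^2$. Then $\rho_0=\widetilde O(m)$ and $\nu_0\lesssim\ell^2$. Lemma 3 and (6) give
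$$\nu_s\lesssim\nu_{s-1}+\eta\rho_{s-1}/m,\qquad\rho_s\lesssim\nu_s+\eta\rho_{s-1}.$$
For $s\le t$ it follows that $\nu_s\lesssim\ell^2$ and $\rho_s=\widetilde O(1+\eta^sm)$. Since $\eta^{t-1}m\le1$, the matrix $H=H_t$ has profile $\widetilde O(\eta)\,\omega\omega^\top/m$. Its diagonal has mean $\lambda_j^tg_j^2$ and variance $\lesssim\ell^2$.

*The product.* Divide $H$ by $\lambda_i^tg_i^2\gtrsim\ell$. This does not change the candidate. An average of $\ell^4$ copies is regular, with the same bound on its profile. Its diagonal has mean $1$ and variance $\lesssim\ell^{-4}$ at $i$. Its signal $\sigma_j$ is at most $1/8$ for $j\ne i$.

Let $Z$ be the product of $\ell^2$ such averages. Its diagonal is at expected squared distance $\lesssim\ell^{-2}$ from $e_i$.

We expand the sum of the entries of its profile by Lemma 1. There are at most $\ell^{2k}$ terms with exactly $k\ge1$ noise factors. Such a term is at most
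$$\big(\widetilde O(\eta)/m\big)^k\prod_{s=0}^k\sum_j\omega_j\sigma_j^{k_s},\qquad k_0+\dots+k_k=\ell^2-k .$$
Every inner sum is $\lesssim m\ell$, and it is $O(1)$ if $k_s\ge\ell$.

If $k\le\sqrt\ell$, some $k_s$ is at least $\ell$, so the term is $\widetilde O(\eta)^k$. If $k>\sqrt\ell$, the term is at most $m\ell\,\widetilde O(\eta)^k$. The total is therefore $\widetilde O(\eta)$, and
$$\mathbb E\|Z-e_ie_i^\top\|^2\lesssim\ell^{-2}.$$
By Markov's inequality, with probability at least $7/8$ the candidate satisfies $1-w_i^2\lesssim\ell^{-3/2}$. All $\ell$ repetitions fail with probability at most $n^{-3}$.

*The test.* For a unit vector $w$, we have $\alpha=\sum_j\lambda_jw_j^2$ and $\beta=\sum_j\lambda_jw_j^4$. By Lemma 3, a single copy estimates each with variance $O(1)$. The median-of-means estimates [8] are therefore within $1/\ell$ for all candidates, with probability $1-O(1/n)$.

The candidate found above has $\alpha\ge c_0-o(1)$ and $\alpha-\beta\lesssim\ell^{-3/2}$, so it is accepted. Conversely, an accepted $w$ has $\alpha\ge c_0/3$ and
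$$\alpha\big(1-\max_jw_j^2\big)\le\alpha-\beta\le5/\ell .$$
A union bound over $i$ and $q$ finishes the proof. ∎

**Proof of Theorem 2.** There are $O(\ell)$ stages. Each uses a polylogarithmic number of tensors, and each tensor uses $O(n^{1+2\varepsilon/3})$ samples. This gives the sample bound. The running time is polynomial.

We claim that on entering stage $D$,
$$\#\{j:D_j<2^kD\}\le2^kD\qquad\text{for all }k\ge1, \tag{12}$$
and that every source with $D_j\ge2D$ has been found. Both statements hold at the start, by (5) and $d\le n$.

By (12), the scale $C_0D$ is admissible. Lemma 5 then shows that after the stage, every source with $D_j\ge D$ has been found. It also shows that $W$ contains exactly one vector for each source found. If the algorithm continues, then $\#\{j:D_j<D\}\le d-|W|\le D$. This is what (12) requires for the next stage.

Now suppose that $n^*_Q(i)\le n$. Then every $J\ni i$ contains some $j$ with $D_j\ge|J|$. Taking $J=\{i\}$ gives $D_i\ge1$. For $D>D_i$, taking $J=\{j:D_j<D\}$ gives $|J|<D$.

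After any stage with $D>D_i$, we therefore have $D\ge2$ and $d-|W|\le|J|<D$. So the algorithm continues until $D\le D_i$, and source $i$ is found. ∎

## Appendix B. Proofs in Section 3

We write $\kappa(\cdot,\dots,\cdot)$ for joint cumulants, taken entrywise for tensors.

**Lemma 6.** Let $u_1,\dots,u_m$ be the columns of a Haar orthogonal matrix of size $m\ge8\Delta$. For $s=1,\dots,r$, let $G_s=\sum_jc_{s,j}u_j^{\otimes q_s}$, with $q_s\ge3$ and $|c_{s,j}|\le1$. Suppose that $2M:=b+\sum_sq_s\le2\Delta$. Then
$$\|\kappa(u_i^{\otimes b},G_1,\dots,G_r)\|\le(12\Delta)^{3M}m^{-M/2}.$$

**Proof.** Flipping the sign of a row preserves Haar measure. So an entry of the cumulant vanishes unless each row index occurs in it an even number of times. We may therefore assume that $M$ is an integer, and at most $(2M)^Mm^M$ entries are nonzero.

To bound a single entry, we use the following terms.

- A *factor* is $\langle v,u_j\rangle$, with $v$ a coordinate vector.
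- A *monomial* is a product of factors.
- A *star* is $\sum_jc_j\prod_k\langle v_k,u_j\rangle$, with $|c_j|\le1$ and a nonempty product.

Let $B(M,r)$ be the supremum of the absolute joint cumulant of one monomial and $r$ stars, with $2M$ factors in total. Set $B(M,r)=0$ if no such family exists.

Let $\partial_{jk}$ be the infinitesimal rotation with $\partial_{jk}u_{j'}=\delta_{jj'}u_k-\delta_{kj'}u_j$. Put $\mathcal D=\sum_k\langle v,u_k\rangle\partial_{jk}$. For smooth $\Phi$, Haar invariance gives $\sum_k\mathbb E\,\partial_{jk}(\langle v,u_k\rangle\Phi)=0$. Hence
$$(m-1)\,\mathbb E[\langle v,u_j\rangle\Phi]=\mathbb E\,\mathcal D\Phi.$$
The derivation $\mathcal D$ acts on a factor by
$$\mathcal D\langle v',u_{j'}\rangle=\delta_{jj'}\langle v,v'\rangle-\langle v,u_{j'}\rangle\langle v',u_j\rangle. \tag{13}$$

Take $\Phi=Y_0\exp(\sum_s\lambda_sY_s)$, where $Y_0$ is a monomial and $Y_1,\dots,Y_r$ are stars. Divide by $\mathbb E\exp(\sum_s\lambda_sY_s)$ and extract the coefficient of $\lambda_1\cdots\lambda_r$. This gives
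$$(m-1)\,\kappa(\langle v,u_j\rangle Y_0,Y_1,\dots,Y_r)=\kappa(\mathcal DY_0,Y_1,\dots,Y_r)+\sum_s\kappa\big(Y_0\mathcal DY_s,(Y_{s'})_{s'\ne s}\big).$$

Compared with the left side, the first term of (13) removes two factors, and the second keeps their number. When $\mathcal D$ acts on a factor of a star, the first term produces one monomial and the second produces $m$ monomials. If the monomial on the left is empty, the cumulant is zero for $r\ge1$. So for $M\ge1$,
$$(m-1)B(M,r)\le2M\big[B(M,r)+B(M-1,r)+B(M-1,r-1)+mB(M,r-1)\big].$$

We have $m-1-2M\ge m/2$ and $B(0,0)=1$. Induction on $M+r$ now gives
$$B(M,r)\le(12\Delta)^{M+r}m^{-M}.$$
Finally, use $r\le M$ and multiply by the square root of the number of nonzero entries. ∎

**Proof of Theorem 3.** Condition on the columns and source values outside $J$. What remains is the same model in dimension $m=|J|$, with a Haar mixing matrix. By Cauchy-Schwarz, a conditional bound implies the unconditional one. So we may assume $J=[d]$. We may also assume $m\ge\Delta^C\ge8\Delta$, since otherwise the claim is trivial. Write $X=ZA^\top$ for the $n\times m$ data matrix.

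*Step 1: a lower bound on second moments.* Let $s=\frac12(K\Delta)^{-K}$, and let $\phi$ have degree at most $\Delta$. Iterating Assumption 2 gives $\mathbb E\phi^{(k)}(z_j)^2\le(2s)^{-k}\operatorname{Var}\phi(z_j)$ for $k\ge1$. Since $e^{1/2}-1\le1$,
$$\sum_{k\ge0}\frac{s^k}{k!}\big(\mathbb E\phi^{(k)}(z_j)\big)^2\le\mathbb E\phi(z_j)^2 .$$

This is an inequality between positive semidefinite forms, so it tensorizes over the independent entries of $Z$. For fixed $A$, the map $Z\mapsto ZA^\top$ is an isometry and preserves the norms of derivative tensors. Jensen's inequality over $A$ then gives
$$\sum_{k\ge0}\frac{s^k}{k!}\,\|\mathbb E\nabla^kF(X)\|^2\le\mathbb E\|F(X)\|^2. \tag{14}$$

*Step 2: reduction to cumulants.* Let $\mathcal K_k=\kappa(u_i^{\otimes b},X,\dots,X)$, with $k$ copies of $X$. For a scalar random variable $y$, we have the identity of formal power series
$$\mathbb E\big[ye^{\langle\theta,X\rangle}\big]=\mathbb E\big[e^{\langle\theta,X\rangle}\big]\sum_{k\ge0}\frac1{k!}\,\big\langle\kappa(y,X,\dots,X),\theta^{\otimes k}\big\rangle .$$
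Comparing coefficients yields
$$\mathbb E\langle F,u_i^{\otimes b}\rangle=\sum_{k\le\Delta}\frac1{k!}\langle\mathcal K_k,\mathbb E\nabla^kF\rangle.$$
By Cauchy-Schwarz and (14),
$$\operatorname{Corr}_{\Delta,b}(i)^2\le\sum_{k\le\Delta}s^{-k}\|\mathcal K_k\|^2. \tag{15}$$

*Step 3: the cumulants.* The law of total cumulance [4] writes a joint cumulant as a sum over partitions of its arguments. Each term is the joint cumulant of the conditional cumulants of the blocks. We condition on $A$. A term can be nonzero only under the following conditions.

- The argument $u_i^{\otimes b}$ forms its own block, since it is a function of $A$.
- Every other block lies within a single sample, by conditional independence.
- Every other block has size at least three. Smaller blocks have constant conditional cumulants, because $\mathbb E[x\mid A]=0$ and $\operatorname{Cov}(x\mid A)=I$.

A block of size $q\ge3$ contributes $\sum_j\kappa_{j,q}u_j^{\otimes q}$. There are $n$ choices for its sample, which multiplies the Frobenius norm by $\sqrt n$. By hypothesis, $\sqrt n\max_j|\kappa_{j,q}|\le(m/\Delta^C)^{q/4}$.

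There are at most $\Delta^k$ partitions. Lemma 6 with $2M=b+k$ gives
$$\|\mathcal K_k\|\le\Delta^k\,(m/\Delta^C)^{k/4}\,(12\Delta)^{3(b+k)/2}\,m^{-(b+k)/4}.$$
Substituting into (15),
$$\operatorname{Corr}_{\Delta,b}(i)^2\le(12\Delta)^{3b}m^{-b/2}\sum_{k\ge0}\Big[2(K\Delta)^K\Delta^2(12\Delta)^3\Delta^{-C/2}\Big]^k .$$
For large $C=C(K)$, the bracket is at most $1/2$ and $2(12\Delta)^{3b}\le\Delta^{Cb/2}$. ∎

## Appendix C. Additional Proofs

### C.1 Proof of Theorem 1

We may assume that $\varepsilon\le1/K$. Put $Q=\lceil8/\varepsilon\rceil$. The next lemma shows that orders above $Q$ do not matter.

**Lemma 7.** Assume the hypotheses of Theorem 1. Let $n\ge d$, $J\ni i$ and $m=|J|$. Suppose that $N_j^Q(m)>n^{1+\varepsilon}$ for all $j\in J$. Then $m\ge n^{1/K}$, and
$$n\kappa_{j,q}^2\le\big(mn^{-2\varepsilon/Q}\big)^{q/2}\qquad\text{for all }j\in J\text{ and }3\le q\le n^{\varepsilon/20}.$$

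**Proof.** The first claim follows from $K^2m^{K/2}\ge N_i^Q(m)>n$. For $q\le Q$, the second follows from $n\kappa_{j,q}^2\le m^{q/2}n^{-\varepsilon}$.

The case $q=4$ and $m\le n$ give
$$h_j^2\le18+2m^2n^{-1-\varepsilon}\le20\,mn^{-\varepsilon}.$$
For $Q<q\le n^{\varepsilon/20}$, inequality (4) then gives
$$\kappa_{j,q}^2\le(20K^4q^8mn^{-\varepsilon})^{q/2}\le(mn^{-\varepsilon/2})^{q/2}.$$
Since $n\le n^{\varepsilon q/8}$, we get $n\kappa_{j,q}^2\le(mn^{-\varepsilon/4})^{q/2}$. This suffices because $Q\ge8$. ∎

**Proof of Theorem 1.** For part 1, we claim that $n_Q^*(i)\le n^*(i)^{1+\varepsilon}$. Otherwise Lemma 7 applies with $n=n^*(i)$ to some $J\ni i$. It gives $|J|^{q/2}/\kappa_{j,q}^2>n^*(i)$ for all $j\in J$ and $q\le\lceil\log d\rceil$, which contradicts (1). By Theorem 2, any number of samples above $n^*(i)^{(1+\varepsilon)^2}$ suffices. Rescaling $\varepsilon$ proves part 1.

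For part 2, we have $d\le n^{1+\varepsilon}<n^*(i)$. So the set $J$ attaining the maximum in (1) satisfies the hypothesis of Lemma 7. Choose $c'>0$ so small that $\Delta=\lfloor d^{c'}\rfloor$ satisfies
$$\Delta\le n^{\varepsilon/20}\qquad\text{and}\qquad\Delta^C\le\min\{n^{2\varepsilon/Q},\,|J|^{1/2}\}.$$
Theorem 3 then gives $\operatorname{Corr}_{\Delta,b}(i)\le|J|^{-b/8}\le d^{-b/(8K)}$. The correlation is monotone in $\Delta$, so we may take $c=\min\{c',1/(8K)\}$. ∎

### C.2 The examples

**Proof of Corollaries 1 and 2.** Consider a source with $h\asymp1/p$. Suppose that its first nonzero cumulant beyond the variance has order $k$ and satisfies $\kappa_k^2\asymp p^{2-k}$. This holds with $k=3$ for $\mathcal B(p)$, with $k=4$ for $\mathcal{BR}(p)$, and with $p=1$ for every fixed non-Gaussian law.

The innermost minimum in (1), for $|J|=m$, is then $\lesssim m(p\sqrt m)^{k-2}$. By (4), this bound is tight up to a constant once $p\sqrt m$ exceeds a sufficiently large power of $\log d$. Below that point, the bound is $\widetilde O(d)$ and is absorbed by the term $d$ in (1).

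It remains to maximize over $J$.

- In part 1 of each corollary, every $J\ni1$ other than $\{1\}$ contains both laws. The largest value is attained, up to logarithms, by $J=[d]$.
- In Corollary 1, part 2, a set of balanced sources gives at most a constant times $r^2$. Any other set gives at most a constant times $d^{3/2}p$. The set of all balanced sources and the set $[d]$ attain these values.
- For the power laws, a set of size $m$ contains an index $j\ge m$. It therefore gives at most a constant times $m^{3/2-\tau}$ or $m^{2-2\tau}$, respectively. The set $[d]$ attains these values. ∎

**Verification of Assumption 2.** Let $g$ be standard Gaussian and let $\psi$ have degree $k$. The Hermite expansion gives $\mathbb E\psi'(g)^2\le k\operatorname{Var}\psi(g)$.

If $z=z'+\sigma g$ with $z'$ independent of $g$, conditioning on $z'$ gives $\mathbb E\phi'(z)^2\le k\sigma^{-2}\operatorname{Var}\phi(z)$.

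Now let $z$ equal $g/\sqrt p$ with probability $p$, and $0$ otherwise. Put $\psi(t)=\phi(t/\sqrt p)$. Normalized Hermite polynomials are bounded by $1$ in absolute value at the origin, so $\psi'(0)^2\le k\,\mathbb E\psi'(g)^2$. Therefore
$$\mathbb E\phi'(z)^2\le p\,\psi'(0)^2+p^2\,\mathbb E\psi'(g)^2\le2k^2p\operatorname{Var}\psi(g)\le2k^2\operatorname{Var}\phi(z).\qquad∎$$
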